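# A short proof that flow integrality can be relaxed in hop-constrained survivable network design, for three hops or for two paths of four hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a simple undirected graph and a set of demands, we consider the designs that join the endpoints of each demand by $K$ edge-disjoint paths of at most $L$ edges. Botton, Fortz, Gouveia and Poss showed that their layered formulation keeps the same feasible designs when its flow variables are made continuous, provided that $L=2,3$, or that $L=4$ and $K=2$. Their proof rests on earlier formulation theorems in the space of design variables. We give one short argument for all these cases, using only flow decomposition and König's matching theorem. An explicit example shows that the statement fails whenever $L\ge4$ and $K\ge3$.

*Key words:* survivable network; edge-disjoint paths; hop-constrained paths; Benders decomposition; bipartite matching

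## 1. Introduction

A communication network should keep serving its demands, with acceptable delay, after some of its links fail. A common way to ensure this is to require $K$ edge-disjoint routes of at most $L$ hops for each demand. Formally, let $G=(V,E)$ be a finite simple undirected graph, and let $o$ and $d$ be two distinct nodes. An *$L$-path* is a path from $o$ to $d$ with no repeated node and at most $L$ edges. We write $|P|$ for the number of edges of a path $P$, and call it the length of $P$.

Botton et al. (2010) model this requirement by an integer flow in the layered graph of Gouveia (1998). Benders decomposition needs continuous subproblems, so they ask whether a design that carries a fractional flow also carries an integer one. Their Proposition 1 says that it does for $L=2,3$ with any $K\ge2$, and for $L=4$ with $K=2$.

Their proof has two stages. The first imports theorems stating that certain families of inequalities characterize the feasible designs. For $L=2,3$ these are due to Huygens et al. (2004), Dahl et al. (2006) and Diarrassouba (2009). For $L=4$ and $K=2$ the theorem is due to Huygens and Mahjoub (2007), and it involves a further family, indexed by partitions of $V$ into eleven classes. The second stage builds a dual solution for each family, showing that its members are Benders cuts.

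For $L\le3$ a more direct route is known, since the problem reduces to ordinary flows; see Itai et al. (1982), Bendali et al. (2010) and Mahjoub and McCormick (2010). For $L=4$, Bley and Neto (2010) show that maximizing the number of edge-disjoint paths is APX-complete, and they give a 2-approximation. As we recall it, their algorithm takes a minimum cost solution of a flow relaxation and examines how its paths overlap, an idea that we also use. We know of no earlier proof of the case $L=4$, $K=2$ that avoids the theorem of Huygens and Mahjoub.

In this paper, we prove the whole proposition without formulation theorems or dual solutions. König's theorem provides $K$ paths with distinct first edges and distinct last edges, and we choose them with minimum total length. For $L\le3$ they are already edge-disjoint; this part is a compact form of the known reduction. For $L=4$ two of them can overlap in only one way, and when $K=2$ the overlap disappears after replacing a single path. This last step is our main contribution. We do not reprove the explicit formulations cited above, which contain more information than the proposition needs.

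Section 2 recalls the model and restates it in terms of paths. Section 3 contains the proof, its consequence for Benders decomposition, and the counterexample for $L\ge4$ and $K\ge3$.

## 2. Problem description

Once the design is fixed, the model separates by demand, so we consider a single pair $o,d$. The layered graph has layers $V_1=\{o\}$, $V_l=V\setminus\{o\}$ for $2\le l\le L$, and $V_{L+1}=\{d\}$. It has an arc $(i,j,l)$ from $i\in V_l$ to $j\in V_{l+1}$ whenever $ij\in E$ or $i=j=d$. Arcs of the second kind are *waiting arcs*. Allowing them at other nodes as well would change nothing below.

Given a design $Z\in\{0,1\}^E$, the model asks for a nonnegative flow $U$ of value $K$ from $V_1$ to $V_{L+1}$ such that

$$\sum_{l=1}^{L}\left(U^l_{ij}+U^l_{ji}\right)\le Z_{ij},\qquad ij\in E,\tag{1}$$

where absent arcs carry no flow. Let $\mathcal Z_c$ be the set of designs for which such a flow exists, and $\mathcal Z_i\subseteq\mathcal Z_c$ the set of those for which an integer one exists.

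Let $H$ be the subgraph formed by the edges with $Z_{ij}=1$. A *packing of value $K$* in $H$ assigns weights $\lambda_P\ge0$ to the $L$-paths of $H$ so that

$$\sum_P\lambda_P=K,\qquad\text{and}\qquad\sum_{P\ni e}\lambda_P\le1\quad\text{for every edge } e.$$

**Lemma 1.** *We have $Z\in\mathcal Z_c$ if and only if $H$ has a packing of value $K$, and $Z\in\mathcal Z_i$ if and only if $H$ has $K$ edge-disjoint $L$-paths.*

*Proof.* The layered graph is acyclic, so $U$ decomposes into weighted paths from $V_1$ to $V_{L+1}$, with integer weights if $U$ is integer. Each of these projects to an $od$-walk in $H$ with at most $L$ edges, which contains an $L$-path. By (1), we obtain a packing. Conversely, a packing lifts to a flow satisfying (1) once its paths are padded with waiting arcs, and integer weights give an integer flow. Finally, an integer packing of value $K$ is a set of $K$ edge-disjoint $L$-paths. $\square$

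We use a packing of value $K$ only through the following count. If every $L$-path of $H$ has at least $r$ edges in a set $F$, then

$$rK\le\sum_P\lambda_P\,|P\cap F|=\sum_{e\in F}\sum_{P\ni e}\lambda_P\le|F|.\tag{2}$$

## 3. Feasibility problem

All paths below lie in $H$ and are read from $o$ to $d$. A family of $L$-paths is *separated* if its members have pairwise distinct first edges and pairwise distinct last edges. A separated family is *shortest* if no separated family of the same cardinality has smaller total length.

Recall the theorem of König (1931): in a finite bipartite graph, the maximum size of a matching equals the minimum size of a vertex cover.

**Lemma 2.** *If $Z\in\mathcal Z_c$, then $H$ has a separated family of $K$ paths.*

*Proof.* Form a bipartite graph with one vertex on the left for each edge of $H$ at $o$, and one on the right for each edge of $H$ at $d$. Join $e$ on the left to $f$ on the right if some $L$-path has first edge $e$ and last edge $f$. The edges of $H$ represented in a vertex cover meet every $L$-path, so the cover has size at least $K$, by (2) with $r=1$. Hence there is a matching of size $K$. Take one $L$-path for each matched pair. $\square$

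**Lemma 3.** *Let $L\le4$, and suppose that two members of a shortest separated family share an edge $e$. Then $L=4$, and the two paths have the form*

$$(o,u,v,x,d)\quad\text{and}\quad(o,y,u,v,d),\qquad\text{where } e=uv.\tag{3}$$

*In particular, $e$ is the second edge of one path and the third edge of the other.*

*Proof.* Call the paths $P$ and $Q$. An edge at $o$ can only be the first edge of a path, and an edge at $d$ only the last, so $e$ is incident with neither $o$ nor $d$. Deleting $e$ splits $P$ into an initial part $P_1$ and a final part $P_2$, and likewise splits $Q$ into $Q_1$ and $Q_2$. Each part has between $1$ and $L-2$ edges.

Suppose that $P$ and $Q$ traverse $e$ in opposite directions. Then $P_1Q_2$ and $Q_1P_2$ are $od$-walks with at most $2(L-2)\le L$ edges. They visit $o$ and $d$ only at their ends, so removing closed subwalks turns them into $L$-paths without changing their first or last edges. Substituting these paths for $P$ and $Q$ gives a separated family of smaller total length, a contradiction.

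Thus $P$ and $Q$ both traverse $e$ from $u$ to $v$, say. Now $P_1$ and $Q_1$ are distinct paths from $o$ to $u$ in a simple graph, so $|P_1|+|Q_1|\ge3$. Similarly, $|P_2|+|Q_2|\ge3$. Therefore

$$8\le|P|+|Q|\le2L\le8.$$

Equality forces $|P|=|Q|=L=4$ and $\{|P_1|,|Q_1|\}=\{1,2\}$, which is (3). $\square$

We can now prove the result of Botton et al.

**Proposition 1.** *For every simple undirected graph, $\mathcal Z_c=\mathcal Z_i$ when $L\le3$ and $K\ge1$, and when $L=4$ and $K=2$.*

*Proof.* Let $Z\in\mathcal Z_c$. By Lemma 1, we must find $K$ edge-disjoint $L$-paths. By Lemma 2, there is a shortest separated family of $K$ paths. If $L\le3$, its members are edge-disjoint by Lemma 3.

Let $L=4$ and $K=2$. We are done unless the two paths share an edge, in which case they are

$$P=(o,u,v,x,d)\quad\text{and}\quad Q=(o,y,u,v,d).$$

Their total length is the largest possible, so *every separated pair has total length 8 and is shortest*.

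Consider the path $S=(o,u,v,d)$. Some 4-path $R$ contains at most one edge of $S$, since otherwise (2) with $r=2$ would give $4\le3$. As $|R|+|S|\le7$, the pair $\{R,S\}$ is not separated, so $R$ contains $ou$ or $vd$. Interchanging $o$ and $d$ swaps these two cases, along with the roles of $P$ and $Q$. We may therefore assume that $R$ contains $ou$, and hence neither $uv$ nor $vd$.

The pair $\{R,Q\}$ is then separated, and so it is shortest. By Lemma 3, a common edge would be the second edge of one of these paths and the third edge of the other. The third edge of $Q$ is $uv$, which is not in $R$. The second edge of $Q$ is $yu$, which is not the third edge of $R$, because only the first two edges of $R$ are incident with $u$. Hence $R$ and $Q$ are edge-disjoint. $\square$

The consequences drawn by Botton et al. follow at once, for any number of demands.

**Corollary 1.** *Under the hypotheses of Proposition 1, a binary design is feasible if and only if it satisfies all Benders feasibility cuts. Moreover, rounding up the design variables of a solution to the linear programming relaxation gives a feasible design.*

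*Proof.* The Benders feasibility cuts of a demand are the Farkas conditions for its continuous flow system, so a binary $Z$ satisfies them exactly when $Z\in\mathcal Z_c$. Rounding up a fractional design preserves (1), and so gives a member of $\mathcal Z_c$. In both cases, apply Proposition 1 to each demand. $\square$

Finally, we show that the case $L=4$ does not extend to larger $K$. Botton et al. argue from NP-hardness that, for each $L\ge5$, equality fails for some $K$. The construction below needs no complexity assumption. Its building block, a chain of triangles, is a familiar example for length-bounded paths and we claim no credit for it. See Baier et al. (2010) for integrality gaps in this setting.

**Proposition 2.** *For each $L\ge4$ and $K\ge3$, there is a simple graph for which $\mathcal Z_i\ne\mathcal Z_c$.*

*Proof.* First let $L=4$. Obtain $T$ from the path $S=(o,u,v,d)$ by adding, for each edge of $S$, a two-edge detour through a new node. A 4-path of $T$ takes at most one detour, so it contains at least two of the three edges of $S$. Thus any two 4-paths of $T$ share an edge. On the other hand, weight $1/2$ on each of the three paths with exactly one detour gives a packing of value $3/2$.

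Let $G$ consist of two copies of $T$ and $K-3$ further $od$-paths of length 4, with these $K-1$ pieces sharing only $o$ and $d$. Then $G$ has a packing of value $K$. Every $od$-path lies within one piece, so $G$ has at most $K-1$ edge-disjoint 4-paths. By Lemma 1, the design that selects every edge lies in $\mathcal Z_c\setminus\mathcal Z_i$.

For $L>4$, subdivide each edge at $o$ into $L-3$ edges. This adds exactly $L-4$ to the length of every $od$-path, and it preserves both the packing and the overlaps between paths. $\square$

These results do not address the case $K=2$ with $L\ge5$.
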